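\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Last-Iterate Rates of Golden Ratio Algorithms\\ for Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the residual at the last iterate of the Golden Ratio Algorithm (GRAAL) for monotone mixed variational inequalities in Euclidean geometry, assuming neither strong monotonicity nor an error bound. For every fixed step size in Malitsky's range, we prove the rate $O(k^{-1/2})$. For the increasing step size rule of Kumar and Vetrivel, we prove a rate $O(k^{-p})$ with an explicit $p>0$ on the whole parameter range, and we show that $p=1/2$ is impossible. The best worst-case exponent is $1/2-\Theta(\eta_0^2)$, where $\eta_0$ is the threshold in the local Lipschitz test. Malitsky's adaptive algorithm aGRAAL also has a polynomial last-iterate rate that is strictly slower than $k^{-1/2}$. For $\eta_0\le1/4$, we further remove the summability condition on the growth of the step sizes.
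\end{abstract}

\section{Introduction}
Given a real finite-dimensional Hilbert space $\HH$, a monotone operator $A:\HH\to\HH$ and a convex function $g:\HH\to(-\infty,+\infty]$, the mixed variational inequality problem asks for $w^*\in\dom g$ with
\begin{equation}\label{mvi}
\ip{A(w^*)}{w-w^*}+g(w)-g(w^*)\ge0\quad\forall w\in\HH .
\end{equation}
We write $S$ for its solution set. Convex composite minimization and matrix games are standard special cases.

Malitsky's Golden Ratio Algorithm \cite{Mal} solves (\ref{mvi}) with one evaluation of $A$ and one proximal step per iteration. With $\phi=\frac{1+\sqrt5}{2}$, it reads as follows.

\begin{algorithm}[H]
\caption{The Golden Ratio Algorithm (GRAAL)}\label{alg}
\begin{algorithmic}
\Statex \textbf{Input}: $a\in[1/\phi,1)$, $b=1-a$, $\lambda_0>0$ and $w_0,w_1,\bar w_0\in\dom g$.
\Statex \textbf{For} $k=1,2,\ldots$, select $\lambda_k>0$ and set
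\[\bar w_k=bw_k+a\bar w_{k-1},\qquad w_{k+1}=\prox_{\lambda_kg}\big(\bar w_k-\lambda_kA(w_k)\big).\]
\end{algorithmic}
\end{algorithm}

Its main attraction is that $\lambda_k$ can be computed from the last two iterates, without backtracking and without a Lipschitz constant. This is done in the adaptive algorithm aGRAAL \cite{Mal}, in its Bregman version \cite{TU}, and in the variants \cite{ABM,STV}; see \cite{OTL,She} for related methods. Building on Hoai \cite{Hoai}, Kumar and Vetrivel \cite{KV} multiply the step size by $1+\gamma_k$ whenever a local Lipschitz test with threshold $\eta_0$ is passed, and reset it otherwise. They prove convergence when $\sum\gamma_k<\infty$, and they obtain a rate under a strong monotonicity condition. Their experiments track the residual at the current iterate on matrix games and sparse logistic regression. Neither problem is strongly monotone. This raises the question of how fast that residual decays under monotonicity alone, and how the answer depends on the step size rule.

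For fixed steps, the last-iterate rate $O(k^{-1/2})$ is known for the extragradient, optimistic gradient and reflected gradient methods \cite{COZ,GTG,CZ}. It cannot be improved by stationary linear multistep methods \cite{GPD}, a class that contains fixed-step GRAAL with $g=0$. Last-iterate rates have recently been obtained for adaptive extragradient methods \cite{SK,CLH}, which evaluate $A$ at least twice per iteration. For golden ratio algorithms applied to (\ref{mvi}), the sublinear bounds known to us concern averages or the best iterate \cite{Mal,ABM,TD,STV}, and the linear rates require an error bound or strong monotonicity \cite{Mal,KV,STV}.

We obtain the following results for the residual $R_k$ at $w_k$.
\begin{enumerate}[(i)]
\item With a fixed step size in Malitsky's range, $R_k=O(k^{-1/2})$ (Theorem \ref{thm:fixed}).
\item With the rule of \cite{KV}, $R_k=O(k^{-p})$ for an explicit $p>0$, for all parameters allowed there (Theorem \ref{thm:M}). The best worst-case exponent lies between $\frac12-\frac92\eta_0^2$ and $\frac12-c\eta_0^2$ for some $c>0$ (Corollary \ref{cor}).
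\item With aGRAAL, $R_k=O(k^{-p})$ for some $p>0$ depending only on $a$ (Theorem \ref{thm:ns}). Again, $p=\frac12$ fails in the worst case (Corollary \ref{cor}).
\item If $\eta_0\le\frac14$, the rule of \cite{KV} converges for all $\gamma_k\le\frac15$, summable or not, and for locally Lipschitz $A$ (Theorem \ref{thm:ns}).
\end{enumerate}
Thus, for the last iterate, estimating the Lipschitz constant along the trajectory costs a power of $k$.

The upper bounds for adaptive steps come from comparing GRAAL with the exact proximal point method restarted at each iterate. Comparisons between discrete trajectories are classical in semigroup theory \cite{Kob}. We measure the inexactness of a step as in the hybrid proximal extragradient framework \cite{MS}, and we finish with a discrete form of Widman's hole-filling argument \cite{Wid}. The lower bound hides a small oscillation below the threshold of the test.

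We treat the Euclidean case $h=\frac12\|\cdot\|^2$ of the Bregman algorithm in \cite{KV}. Some restriction on the kernel is to be expected, since the related optimistic method with the entropy kernel has no uniform last-iterate rate \cite{CF}.

Section \ref{sec:pre} collects the auxiliary results. Section \ref{sec:main} proves the upper bounds, and Section \ref{sec:ex} constructs the worst-case examples.

\section{Preliminaries}\label{sec:pre}
We use standard facts on subdifferentials and monotone operators from \cite{BC}. The first lemma turns bounds on tail sums into a bound on the last term.

\begin{lemma}\label{lem:seq}
Let $m\le n$.
\begin{enumerate}[(i)]
\item Let $e_m,\ldots,e_n,B\ge0$ and $E_j=\sum_{k=j}^ne_k$. If $x_j\in[0,1]$ and $e_j\ge x_j(E_j-B)$ for $m\le j<n$, then
\[e_n\le B+E_m\exp\Big(-\sum_{j=m}^{n-1}x_j\Big).\]
\item Let $0<\lambda_k\le\bar\lambda$, $\Lambda_j=\sum_{k=j}^n\lambda_k^2$ and $c\ge0$. Then
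\[\sum_{j=m}^{n-1}\frac{\lambda_j^2}{\Lambda_j+c\bar\lambda^2}\ge\log\frac{\Lambda_m}{(c+2)\bar\lambda^2}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), iterate $E_{j+1}-B\le(1-x_j)(E_j-B)$ and use $E_n=e_n$. For (ii), put $P_j=\Lambda_j+(c+1)\bar\lambda^2$. The $j$th term is at least $\lambda_j^2/P_{j+1}\ge\log(P_j/P_{j+1})$, and these logarithms telescope.
\end{proof}

\begin{proposition}\label{prop:ppa}
Let $T$ be maximally monotone, $u\in T(y_j)$ and $\tau_k>0$. There are sequences with $y_{k+1}=y_k-\tau_ku_k$ and $u_k\in T(y_{k+1})$ for $k\ge j$, and they satisfy $\|u_k\|\le\|u\|$.
\end{proposition}
\begin{proof}
Existence is Minty's theorem. Monotonicity gives $\ip{u-u_j}{u_j}\ge0$, so $\|u_j\|\le\|u\|$. The claim follows by induction.
\end{proof}

The next statement is the standard interpolation result for cocoercive operators; see \cite{RTBG}.

\begin{proposition}\label{prop:kir}
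If pairs $(w_i,F_i)$ in $\HH\times\HH$ satisfy $L\ip{F_i-F_j}{w_i-w_j}\ge\|F_i-F_j\|^2$ for all $i,j$, then some monotone $L$-Lipschitz operator $A:\HH\to\HH$ satisfies $A(w_i)=F_i$ for all $i$.
\end{proposition}
\begin{proof}
The map $w_i\mapsto w_i-2F_i/L$ is nonexpansive. Extend it to a nonexpansive map $U$ on $\HH$ by Kirszbraun's theorem, and take $A=\frac L2(I-U)$.
\end{proof}

\section{The Last Iterate of the Golden Ratio Algorithm}\label{sec:main}
The following assumptions are in force throughout this section.
\begin{enumerate}[{A}.1]
\item The function $g$ is proper, convex and lower semicontinuous.
\item The operator $A:\HH\to\HH$ is monotone and locally Lipschitz.
\item The set $S$ is nonempty.
\end{enumerate}
Then $T=A+\partial g$ is maximally monotone and $S=T^{-1}(0)$. Put
\[L_k=\frac{\|A(w_k)-A(w_{k-1})\|}{\|w_k-w_{k-1}\|},\qquad \rho_k=\frac{\lambda_k}{\lambda_{k-1}},\qquad\theta_k=\frac{\rho_k}{a}\qquad(k\ge1),\]
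with $0/0=0$, $1/0=+\infty$ and $\theta_0=1$. We consider three rules.

\begin{algorithm}[H]
\caption{Step size rules for Algorithm \ref{alg}}
\begin{algorithmic}
\Statex \textbf{Rule F} (fixed step \cite{Mal}). For $L$-Lipschitz $A$, take $\lambda_k=\lambda\le\frac1{2aL}$ for all $k\ge0$.
\Statex \textbf{Rule M} (modified rule \cite{KV}). Let $a=1/\phi$, $0<\eta_1<\eta_0<\phi/2$ and $\gamma_k\ge0$. If $\lambda_{k-1}L_k>\eta_0$, take $\lambda_k=\eta_1/L_k$ (a \emph{reset}). Otherwise take $\lambda_k=(1+\gamma_{k-1})\lambda_{k-1}$.
\Statex \textbf{Rule A} (aGRAAL \cite{Mal}). For $\lambda_0\le\lambda_{\max}<\infty$, take
\[\lambda_k=\min\Big\{(a+a^2)\lambda_{k-1},\ \frac{\theta_{k-1}}{4a\lambda_{k-1}L_k^2},\ \lambda_{\max}\Big\}.\]
\end{algorithmic}
\end{algorithm}

Write $d_k=w_{k+1}-\bar w_k$, $\delta_k=w_{k+1}-w_k$, $\Delta_k=d_k-d_{k-1}$ and $f_k=\lambda_{k-1}(A(w_k)-A(w_{k-1}))$. For $k\ge1$, Algorithm \ref{alg} gives
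\begin{gather}
\bar w_{k+1}=\bar w_k+bd_k,\qquad w_k=\bar w_k+ad_{k-1},\qquad\delta_k=d_k-ad_{k-1}=bd_k+a\Delta_k,\label{id}\\
\xi_{k+1}:=-d_k/\lambda_k-A(w_k)\in\partial g(w_{k+1}).\label{xi}
\end{gather}
For $k\ge2$, the \emph{residual} at $w_k$ is
\[R_k=\|A(w_k)+\xi_k\|\ \ge\ \operatorname{dist}(0,T(w_k)).\]
It is the norm of the vector $J_{k-1}$ tracked in \cite{KV}. For $k\ge2$ we also define
\[e_k=\|d_{k-1}\|^2+2\|\Delta_{k-1}\|^2,\qquad Q_k=(1+a)\|d_k\|^2-2\rho_k\ip{d_{k-1}-f_k}{\delta_k}.\]
Fix $w^*\in S$ and let $D=\max\{\|\bar w_0-w^*\|,\|w_1-w^*\|,\|w_2-w^*\|\}$. Then $\|\bar w_2-w^*\|\le D$ and $e_2\le36D^2$. When a final index $n$ is fixed, $E_j=\sum_{k=j}^ne_k$ and $\Lambda_j=\sum_{k=j}^n\lambda_k^2$. Constants $C$ may change from line to line and never depend on the dimension.

The first two lemmas hold for arbitrary positive step sizes.

\begin{lemma}\label{lem:basic}
For $k\ge2$, the following hold.
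\begin{enumerate}[(i)]
\item $\|\delta_{k-1}\|^2\le(b^2+a^2/2)e_k\le e_k$.
\item $\lambda_{k-1}R_k=\|d_{k-1}-f_k\|$ and $\lambda_kR_k\le(\rho_k+\lambda_kL_k)\sqrt{e_k}$.
\item $\|\delta_k\|\le(1+\rho_k+\lambda_kL_k)\sqrt{e_k}$ and $e_{k+1}\le3(2+\rho_k+\lambda_kL_k)^2e_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from (\ref{id}) and the Cauchy--Schwarz inequality. Part (ii) follows from (\ref{xi}) and (i). For (iii), let $\varepsilon_k=\ip{\xi_{k+1}-\xi_k}{\delta_k}\ge0$. By (\ref{xi}),
\begin{equation}\label{eps}
\lambda_k\varepsilon_k=\ip{-d_k+\rho_k(d_{k-1}-f_k)}{\delta_k}.
\end{equation}
Substituting $d_k=\delta_k+ad_{k-1}$ gives $\|\delta_k\|\le a\|d_{k-1}\|+\lambda_kR_k$, which proves the first bound. The second follows because $\|d_k\|$ and $\|\Delta_k\|$ are at most $\|\delta_k\|+\|d_{k-1}\|$.
\end{proof}

In the next lemma, (\ref{energy}) is the usual energy inequality of \cite{Mal}. The new inequality is (\ref{shadow}), in which the residual at the start of the window replaces the distance to a solution.

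\begin{lemma}\label{lem:shadow}
For $2\le j\le n$,
\begin{equation}\label{energy}
b\sum_{k=j}^nQ_k\le\|\bar w_j-w^*\|^2-\|\bar w_{n+1}-w^*\|^2.
\end{equation}
Moreover, there are numbers $r_k\in[0,R_j]$ such that
\begin{equation}\label{shadow}
\sum_{k=j}^nQ_k\le\frac{a^2}{b}e_j+\sum_{k=j}^n\big(2a\lambda_kr_k\|d_{k-1}\|-b\lambda_k^2r_k^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $v_k=-d_k/\lambda_k=A(w_k)+\xi_{k+1}$. Let $u=A(y)+\xi$ with $\xi\in\partial g(y)$. Adding three subgradient inequalities gives
\[\ip{\xi}{w_k-y}+\ip{\xi_k}{w_{k+1}-w_k}+\ip{\xi_{k+1}}{y-w_{k+1}}\le0,\]
that is, $\ip{\xi_{k+1}-\xi}{w_k-y}\ge-\varepsilon_k$. Since $A$ is monotone,
\begin{equation}\label{enl}
\ip{v_k-u}{w_k-y}\ge-\varepsilon_k\quad\text{whenever }u\in T(y).
\end{equation}
Take $y_j\in\{w^*,w_j\}$, and generate $(y_k,u_k)$ by Proposition \ref{prop:ppa} with $\tau_k=b\lambda_k$. We have $\bar w_{k+1}=\bar w_k-\tau_kv_k$ and
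\[\bar w_k-y_k=(w_k-y_{k+1})-ad_{k-1}-\tau_ku_k.\]
Expanding the square, and then using (\ref{enl}) and (\ref{eps}), we obtain
\begin{align*}
&\tfrac1b\big(\|\bar w_{k+1}-y_{k+1}\|^2-\|\bar w_k-y_k\|^2\big)\\
&\quad=-2\lambda_k\ip{v_k-u_k}{w_k-y_{k+1}}+2a\lambda_k\ip{v_k-u_k}{d_{k-1}}+b\lambda_k^2\big(\|v_k\|^2-\|u_k\|^2\big)\\
&\quad\le2\lambda_k\varepsilon_k-2a\ip{d_k}{d_{k-1}}+b\|d_k\|^2-2a\lambda_k\ip{u_k}{d_{k-1}}-b\lambda_k^2\|u_k\|^2\\
&\quad=-Q_k-2a\lambda_k\ip{u_k}{d_{k-1}}-b\lambda_k^2\|u_k\|^2.
\end{align*}
Sum over $j\le k\le n$. If $y_j=w^*$, then $u_k=0$, and (\ref{energy}) follows. If $y_j=w_j$, then $r_k:=\|u_k\|\le R_j$ and $\|\bar w_j-y_j\|^2\le a^2e_j$, and (\ref{shadow}) follows.
\end{proof}

For $K\ge1$, call a run \emph{$K$-admissible} if $\rho_k\le K$ and $\lambda_kL_k\le K$ for $k\ge2$, and
\begin{equation}\label{adm}
\sum_{k=j}^nQ_k\ge\frac1K\sum_{k=j}^ne_k-Ke_j\qquad(2\le j\le n).
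\end{equation}

\begin{lemma}\label{lem:adm}
Runs of Rules F and A are $K$-admissible, with $K$ depending only on $a$. Runs of Rule M with $\eta_0\le\frac14$ and $\sup_k\gamma_k\le\frac15$ are $K$-admissible, with an absolute constant $K$.
\end{lemma}
\begin{proof}
We have $E_j\le5e_j+9\sum_{k=j}^{n-1}\|d_k\|^2$. For (\ref{adm}), it therefore suffices to prove
\begin{equation}\label{adm2}
\sum_{k=j}^nQ_k\ge C^{-1}\sum_{k=j}^{n-1}\|d_k\|^2-Ce_j.
\end{equation}

\emph{Case 1: Rules F and A.} Both rules give $\theta_k\le1+a$ and $2\lambda_kL_k\le\sqrt{\theta_k\theta_{k-1}}$ for $k\ge2$, and also $\theta_1\le1+a$. Put $s_k=\sqrt{\theta_k}\|\delta_k\|$. The identity $2a\ip{d_{k-1}}{\delta_k}=\|d_k\|^2-\|\delta_k\|^2-a^2\|d_{k-1}\|^2$ yields $Q_k\ge H_k+\frac12(s_k^2-s_{k-1}^2)$, where
\[H_k=(1+a-\theta_k)\|d_k\|^2+\theta_ka^2\|d_{k-1}\|^2+\tfrac12(s_k-s_{k-1})^2\ge0.\]
We claim that $\|d_k\|^2\le16(H_k+H_{k+1})$. This is immediate if $\theta_k\le1$ or $\theta_{k+1}\ge\frac12$. Otherwise, both $s_{k+1}^2$ and $(s_{k+1}-s_k)^2$ are at most $2H_{k+1}$. Hence $\|\delta_k\|^2\le s_k^2\le8H_{k+1}$, and
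\[\|d_k\|^2\le2\|\delta_k\|^2+2a^2\|d_{k-1}\|^2\le16H_{k+1}+2H_k.\]
Summing, and using $s_{j-1}^2\le2e_j$, proves (\ref{adm2}).

\emph{Case 2: Rule M.} Here $a^2+a=1$, $\rho_k\le1.2<2a$ and $\lambda_kL_k\le0.3<a/2$. Direct expansion gives
\begin{align*}
&(1+a)\|d_k\|^2-2\rho_k\ip{d_{k-1}}{\delta_k}-a\|\delta_k\|^2-a\big(\|d_k\|^2-\|d_{k-1}\|^2\big)\\
&\qquad=a^2\|d_k\|^2+2(a^2-\rho_k)\ip{d_k}{d_{k-1}}+(a^2+2a\rho_k)\|d_{k-1}\|^2.
\end{align*}
This quadratic form is nonnegative, since its determinant is $\rho_k(2a-\rho_k)>0$. Also, $2\rho_k|\ip{f_k}{\delta_k}|\le0.3(\|\delta_k\|^2+\|\delta_{k-1}\|^2)$. Thus
\[\sum_{k=j}^nQ_k\ge(a-0.6)\sum_{k=j}^n\|\delta_k\|^2-e_j.\]
Finally, summing the identity
\begin{equation}\label{delta}
\|\delta_k\|^2=a\|\Delta_k\|^2+b\|d_k\|^2-ab\|d_{k-1}\|^2
\end{equation}
gives $\sum_{k=j}^n\|\delta_k\|^2\ge b^2\sum_{k=j}^n\|d_k\|^2-e_j$, and (\ref{adm2}) follows.
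\end{proof}

\begin{theorem}\label{thm:gen}
There are $C,q>0$, depending only on $a$ and $K$, such that every $K$-admissible run satisfies $\sum_{k\ge2}e_k\le CD^2$ and
\begin{equation}\label{gen}
R_n\le\frac{CD}{\lambda_n}\exp\Big(-q\sum_{j=2}^{n-1}\frac{\lambda_j^2}{\lambda_j^2+\cdots+\lambda_n^2}\Big)\qquad(n\ge2).
\end{equation}
The iterates are bounded. If $\inf_k\lambda_k>0$, then $(w_k)$ and $(\bar w_k)$ converge to a common point of $S$.
\end{theorem}
\begin{proof}
Combining (\ref{energy}) and (\ref{adm}) with $j=2$ gives $\sum_ke_k\le CD^2$. Next, (\ref{shadow}) and (\ref{adm}) give
\[\frac{E_j}{K}\le Ce_j+2R_j\sqrt{\Lambda_jE_j}\le Ce_j+\frac{E_j}{2K}+2KR_j^2\Lambda_j.\]
By Lemma \ref{lem:basic}(ii), $\lambda_j^2R_j^2\le4K^2e_j$. Since $\Lambda_j\ge\lambda_j^2$, it follows that $E_j\le K'e_j\Lambda_j/\lambda_j^2$ for some $K'\ge1$ depending only on $a$ and $K$. Apply Lemma \ref{lem:seq}(i) with $m=2$, $B=0$ and $x_j=\lambda_j^2/(K'\Lambda_j)$. Together with Lemma \ref{lem:basic}(ii), this proves (\ref{gen}) with $q=1/(2K')$.

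For every $w^*\in S$, (\ref{energy}) and (\ref{adm}) also give
\[\|\bar w_{n+1}-w^*\|^2\le\|\bar w_j-w^*\|^2+Ke_j\qquad(n\ge j).\]
Since $e_j\to0$, the sequence $\|\bar w_k-w^*\|$ converges and $w_k-\bar w_k\to0$. If $\inf_k\lambda_k>0$, then $R_k\to0$. The graph of $T$ is closed, so every cluster point lies in $S$. Taking $w^*$ to be a cluster point proves convergence.
\end{proof}

\begin{theorem}\label{thm:ns}
In each case below, the iterates converge to a point of $S$, and $L$ denotes a Lipschitz constant of $A$ on a ball containing them.
\begin{enumerate}[(i)]
\item Use Rule M with $\eta_0\le\frac14$ and arbitrary $\gamma_k\in[0,\frac15]$. There are absolute constants $C,p>0$ such that
\[R_n\le CD\max\Big\{\frac1{\lambda_0},\frac L{\eta_1}\Big\}\Big(\frac1n+\max_{n/2\le k\le n}\gamma_k\Big)^p\qquad(n\ge2).\]
\item Use Rule A. There are $C,p>0$, depending only on $a$, such that
\[R_n\le\frac{CD}{\lambda_n}\Big(\frac{\lambda_{\max}^2}{\lambda_2^2+\cdots+\lambda_n^2}\Big)^p\qquad(n\ge2).\]
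Moreover, $\lambda_k\ge\min\{\lambda_1,(4a^2\lambda_{\max}L^2)^{-1}\}$ for $k\ge1$, so $R_n=O(n^{-p})$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:adm} and Theorem \ref{thm:gen}, the iterates are bounded, so $L$ exists. Convergence follows from the lower bounds on $\lambda_k$ proved next.

(i) Induction gives $\lambda_k\ge\min\{\lambda_0,\eta_1/L\}$. By enlarging $C$, we may assume $n\ge4$. Let $\bar\gamma=\max_{n/2\le k\le n}\gamma_k$ and $m=\lfloor\min\{n/2,1/\bar\gamma\}\rfloor$. For $n-m\le j\le k\le n$, we have $\lambda_k\le(1+\bar\gamma)^m\lambda_j\le3\lambda_j$. The sum in (\ref{gen}) is therefore at least
\[\frac19\sum_{i=1}^m\frac1{i+1}\ge\frac19\log\frac{m+2}{2}\ge\frac19\log\frac{1}{4(1/n+\bar\gamma)}.\]

(ii) For $k\ge2$, the middle term in Rule A equals $(4a^2\lambda_{k-2}L_k^2)^{-1}$. Since $a+a^2\ge1$, the lower bound on $\lambda_k$ follows by induction. Now use (\ref{gen}) and Lemma \ref{lem:seq}(ii) with $c=0$.
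\end{proof}

\subsection{An Explicit Exponent for the Modified Rule}
We next treat the full parameter range of \cite{KV}. Here we keep track of the leading constant in the comparison argument, because that constant becomes the exponent.

\begin{theorem}\label{thm:M}
Let $A$ be $L$-Lipschitz. Use Rule M with $0<\eta_1<\eta_0<\phi/2$ and $\sum_k\gamma_k<\infty$. Then
\[R_n\le\frac{CLD}{n^p}\quad(n\ge2),\qquad p=\frac{\max\{1-2\eta_0/\phi,\ 1-8\eta_0^2\}}{2(1+\eta_0^2)}>0,\]
where $C$ depends only on $\eta_0$, $\eta_1$, $(\gamma_k)$ and $\lambda_0L$.
\end{theorem}
\begin{proof}
Write $\eta=\eta_0$ and $\mu=\max\{1-2a\eta,1-8\eta^2\}$. Note that $b=a^2$ and $a-b=2a-1=a^3<\frac14$. Choose $\epsilon\in(0,1)$ so small that
\begin{equation}\label{choice}
\mu':=\mu-20\epsilon/a^3\ge2p(1+\epsilon)^2(1+0.8\eta^2).
\end{equation}
Call $k\ge2$ \emph{regular} if no reset occurs at $k$ and $\gamma_{k-1}\le\epsilon$. The step sizes satisfy
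\[\min\{\lambda_0,\eta_1/L\}\le\lambda_k\le\bar\lambda:=\lambda_0\prod_{i\ge0}(1+\gamma_i).\]
Each reset multiplies the step size by less than $\eta_1/\eta_0$. Hence the number of irregular indices is at most some $J$ that depends only on the quantities listed in the theorem. Also, $\rho_k$ and $\lambda_kL_k$ are bounded, so $e_{k+1}\le Ce_k$ by Lemma \ref{lem:basic}(iii).

\emph{Step 1: a lower bound for $\sum Q_k$.} Fix $2\le j\le n$. With sums over $j\le k\le n$, put
\begin{gather*}
X=\sum\|d_{k-1}\|^2,\qquad Y=\sum\|\Delta_k\|^2,\qquad Z=a^3X+Y+a\|d_n\|^2,\\
W=-2\sum_{k\text{ regular}}\ip{f_k}{\delta_k},\qquad B_j=\sum_{k\text{ irregular}}e_k.
\end{gather*}
Then $E_j\le X+2Y+e_j$. Let
\[Q_k^0=(1+a)\|d_k\|^2-2\ip{d_{k-1}}{\delta_k}=\|\Delta_k\|^2+a\|d_k\|^2+a^3\|d_{k-1}\|^2.\]
For regular $k$, the test and the monotonicity of $A$ give
\begin{equation}\label{reg}
\|f_k\|\le\eta\|\delta_{k-1}\|,\qquad\ip{f_k}{\delta_{k-1}}\ge0.
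\end{equation}
Lemma \ref{lem:basic} then gives $\|d_{k-1}-f_k\|\le2\sqrt{e_k}$ and $\|\delta_k\|\le5\sqrt{e_k}$. Hence $Q_k\ge Q_k^0+2\ip{f_k}{\delta_k}-20\epsilon e_k$ for regular $k$. For irregular $k$, the same lemma gives $Q_k\ge Q_k^0-Ce_k$. Therefore
\begin{equation}\label{sumQ}
\sum Q_k\ge aX+Z-W-20\epsilon E_j-C(e_j+B_j).
\end{equation}

We estimate $W$ in two ways. First, (\ref{delta}) gives $\sum\|\delta_k\|^2\le aY+b^2X+b\|d_n\|^2=aZ$. Thus $W\le2a\eta Z+e_j$, and
\[Z-W\ge a^3(1-2a\eta)E_j-Ce_j.\]
Second, use both parts of (\ref{reg}) and $\delta_k-\delta_{k-1}=\Delta_k-a\Delta_{k-1}$. By the inequality $2\eta xy\le\frac a2y^2+2\phi\eta^2x^2$,
\[W\le2\eta\sum\|\delta_{k-1}\|\big(\|\Delta_k\|+a\|\Delta_{k-1}\|\big)\le\frac Y2+2\phi^2\eta^2\sum\|\delta_{k-1}\|^2+e_j.\]
Now $\|\delta_{k-1}\|^2\le0.34e_k$ and $0.68\phi^2<8a^3$. Also, $Z-Y/2\ge a^3(X+2Y)$. Consequently
\[Z-W\ge a^3(1-8\eta^2)E_j-Ce_j.\]
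Inserting the better of the two estimates into (\ref{sumQ}) gives
\begin{equation}\label{low}
\sum Q_k\ge aX+a^3\mu'E_j-C(e_j+B_j).
\end{equation}

\emph{Step 2: comparison.} Each summand on the right of (\ref{shadow}) is at most $a\|d_{k-1}\|^2+a^3\lambda_k^2R_j^2$. Combining (\ref{low}) with (\ref{shadow}) and with (\ref{energy}), respectively, gives
\begin{equation}\label{two}
\mu'E_j\le R_j^2\Lambda_j+C(e_j+B_j),\qquad E_2\le C(D^2+B_2).
\end{equation}
Let $j$ be regular. By (\ref{id}) and (\ref{reg}), $-\ip{d_{j-1}}{f_j}\le\phi\|\Delta_{j-1}\|\|f_j\|$. Hence
\[\lambda_{j-1}^2R_j^2=\|d_{j-1}-f_j\|^2\le e_j+(1+\phi^2/2)\|f_j\|^2\le(1+0.8\eta^2)e_j.\]
Using $\lambda_j\le(1+\epsilon)\lambda_{j-1}$ and (\ref{choice}), we obtain
\[2pE_j\le e_j\big(\Lambda_j/\lambda_j^2+C_1\big)+C_1B_j\qquad(j\text{ regular})\]
for a constant $C_1$.

Put $m=\max\{2,\lceil n/2\rceil\}$ and $B=C_1B_m/(2p)$. Let $x_j=2p\lambda_j^2/(\Lambda_j+C_1\bar\lambda^2)$ for regular $j$, and $x_j=0$ otherwise. Lemma \ref{lem:seq}(ii) and the lower bound on the step sizes give $\sum_{j=m}^{n-1}x_j\ge2p\log n-C$, since omitting the irregular indices loses at most $J$. By Lemma \ref{lem:seq}(i) and (\ref{two}),
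\begin{equation}\label{ind}
e_n\le CB_m+C(D^2+B_2)n^{-2p}.
\end{equation}

\emph{Step 3: the irregular indices.} We show by induction on $i$ that $e_n\le M_iD^2n^{-2p}$ whenever $[2,n]$ contains at most $i$ irregular indices. For $i=0$, this is (\ref{ind}). Let $i\ge1$. For each irregular $k\in[3,n]$, the induction hypothesis applies to $k-1$, so
\[e_k\le Ce_{k-1}\le CM_{i-1}D^2k^{-2p}.\]
Also $e_2\le36D^2$. Hence $B_2\le C(1+M_{i-1})D^2$ and $B_m\le C(1+M_{i-1})D^2n^{-2p}$, and (\ref{ind}) completes the induction. Taking $i=J$ and applying Lemma \ref{lem:basic}(ii) proves the theorem.
\end{proof}

\subsection{Fixed Step Sizes}
Under Rule F, the Lipschitz inequality can also be used at points that the algorithm never evaluates. Potentials involving such points were used for the optimistic gradient method in \cite{COZ,GTG}, and GRAAL with $g=0$ is a generalized form of that method \cite{ABM}. The main additional ingredient for general $g$ is inequality (\ref{Gk}) below. Define
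\[G_k=g(\bar w_k)-g(w_{k+1})+\ip{\xi_{k+1}}{d_k}\in[0,\infty)\qquad(k\ge1).\]

\begin{theorem}\label{thm:fixed}
Under Rule F, there is $C$ depending only on $a$ such that
\[R_n\le\frac{C\sqrt{D^2+\lambda G_1}}{\lambda\sqrt n}\qquad(n\ge2).\]
\end{theorem}
\begin{proof}
Let $z_k=\bar w_k+ad_k$ and $u_k=\lambda(A(z_k)-A(w_k))$. Since $z_k-w_k=a\Delta_k$, we have $\|u_k\|\le\frac12\|\Delta_k\|$. Using $a^2-b^2=a-b>0$, write $h=z_{k+1}-z_k$ in four ways:
\[h=bd_k+a\Delta_{k+1}=bd_{k+1}+(a-b)\Delta_{k+1}=a\delta_{k+1}+b^2d_k=\Big(a-\frac{b^2}a\Big)\delta_{k+1}+\frac{b^2}ad_{k+1}.\]
Pair $\xi_{k+2}$ with the fourth expression and $\xi_{k+1}$ with the third, and use
\[\ip{\xi_{k+2}}{\delta_{k+1}}\ge g(w_{k+2})-g(w_{k+1})\ge\ip{\xi_{k+1}}{\delta_{k+1}}.\]
This gives
\begin{align}
\ip{\xi_{k+2}-\xi_{k+1}}{h}&\ge\frac{b^2}a\Big(G_{k+1}-aG_k+bg(w_{k+1})+ag(\bar w_k)-g(\bar w_{k+1})\Big)\nonumber\\
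&\ge\frac{b^2}a(G_{k+1}-aG_k),\label{Gk}
\end{align}
where the last step uses the convexity of $g$.

By (\ref{xi}), $\lambda A(z_k)=-d_k+u_k-\lambda\xi_{k+1}$. Monotonicity of $A$ at $z_k$ and $z_{k+1}$, together with (\ref{Gk}), therefore implies
\begin{equation}\label{mon}
b^2\lambda(G_{k+1}-G_k)+\ip{\Delta_{k+1}}{h}\le\ip{u_{k+1}-u_k}{h}.
\end{equation}
The first two expressions for $h$ give
\begin{align*}
\ip{\Delta_{k+1}}{h}&=\tfrac b2\big(\|d_{k+1}\|^2-\|d_k\|^2\big)+\big(a-\tfrac b2\big)\|\Delta_{k+1}\|^2,\\
\ip{u_{k+1}-u_k}{h}&\le b\ip{u_{k+1}}{d_{k+1}}-b\ip{u_k}{d_k}+\tfrac{a-b}2\|\Delta_{k+1}\|^2+\tfrac a4\big(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2\big).
\end{align*}
Substitution into (\ref{mon}) shows that
\[V_k=\tfrac b2\|d_k\|^2-b\ip{u_k}{d_k}+\tfrac a4\|\Delta_k\|^2+b^2\lambda G_k\]
is nonincreasing for $k\ge1$. Since $|\ip{u_k}{d_k}|\le\frac14(\|d_k\|^2+\|\Delta_k\|^2)$ and $a>b$,
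\[C^{-1}e_{k+1}\le V_k\le e_{k+1}+\lambda G_k.\]
Lemma \ref{lem:adm} and Theorem \ref{thm:gen} give $\sum_ke_k\le CD^2$. Moreover, $\lambda(\xi_{k+2}-\xi_{k+1})=-\Delta_{k+1}-f_{k+1}$, so (\ref{Gk}) yields
\[\lambda G_{k+1}\le a\lambda G_k+C(e_{k+1}+e_{k+2}).\]
Hence $\sum_kV_k\le C(D^2+\lambda G_1)$. As $(V_k)$ is nonincreasing, $e_n\le CV_{n-1}\le C(D^2+\lambda G_1)/n$. Lemma \ref{lem:basic}(ii) finishes the proof.
\end{proof}

\section{Worst-Case Examples}\label{sec:ex}
For the adaptive rules above, summability of $(e_k)$ gives $\min_{k\le n}R_k=O(n^{-1/2})$. We now show that the last iterate does not share this rate. In both examples, $g=0$, so $R_k=\|A(w_k)\|$.

\subsection{Adaptive Step Sizes Lose a Power}
The trajectory constructed below follows a smooth curve whose speed slowly increases. The velocities along this curve violate monotonicity slightly. A small oscillation in orthogonal directions restores monotonicity without triggering the Lipschitz test.

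\begin{theorem}\label{thm:lb}
Let $a\in[1/\phi,1)$ and $\eta\in(0,1]$. Let $(\lambda_k)_{k\ge0}$ be positive, nondecreasing and bounded. There are $L,c'>0$, and $c>0$ depending only on $a$ and $\lambda_0/\sup_k\lambda_k$, with the following property. For every $N\ge2$, there are a finite-dimensional $\HH$, a monotone $L$-Lipschitz operator $A$ with $A(0)=0$, and starting points $w_0=\bar w_0$ and $w_1$, such that Algorithm \ref{alg} with these step sizes and $w^*=0$ satisfies
\[\lambda_{k-1}L_k\le\eta\quad(1\le k\le N),\qquad R_N\ge c'DN^{-1/2+c\eta^2}>0.\]
\end{theorem}
\begin{proof}
By rescaling $A$, assume that $\sup_k\lambda_k=1$. Put
\[\sigma=\eta b^{3/2}\lambda_0/10,\qquad\omega=\sigma/\sqrt{52},\qquad\alpha=1-\omega^2.\]

\emph{Step 1: the data.} Let $x(u)\in L^2(\mathbb R)$ be the function $\zeta\mapsto(2/\pi)^{1/4}\exp(-(\zeta-u)^2)$. Then $\ip{x(u)}{x(v)}=\kappa(u-v)$, where $\kappa(u)=\exp(-u^2/2)$. Define
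\[y(t)=t^{\alpha/2}x(2\omega\sqrt t),\qquad\nu(t)=\omega t^{(\alpha-1)/2}.\]
As $t\to\infty$, we have $\|y^{(i)}(t)\|=O(t^{(\alpha-i)/2})$ for $0\le i\le3$, and
\[\dot y(t)=\nu(t)\big(\dot x(2\omega\sqrt t)+o(1)\big).\]

Take a large number $t_*$. Let $t_{N+1}=t_*$ and $t_k=t_{k+1}+b\lambda_k$ for $0\le k\le N$. Set $m_k=t_k-b\lambda_k/2$ and $\nu_k=\nu(m_k)$. Below, $o(1)$ refers to $t_*\to\infty$. All error terms are uniform in $N$ and in the indices, and may depend on $a,\eta,\lambda_0$. The sequence $(\nu_k)$ is increasing, and $\nu_{k+1}/\nu_k=1+o(1)$.

In a Hilbert space containing $L^2(\mathbb R)$, choose mutually orthogonal vectors $h_0,\ldots,h_{N+1}$ orthogonal to $L^2(\mathbb R)$, with $\|h_0\|=\sigma\nu_0/\sqrt b$ and $\|h_k\|=\sigma\nu_k$ for $k\ge1$. Define
\[\bar w_k=y(t_k)+bh_k,\qquad F_k=\frac{\bar w_k-\bar w_{k+1}}{b\lambda_k},\qquad w_0=\bar w_0,\qquad w_{k+1}=\bar w_k-\lambda_kF_k.\]
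Then $\bar w_{k+1}=bw_{k+1}+a\bar w_k$. Thus these points are the iterates of Algorithm \ref{alg} for any operator with $A(w_k)=F_k$.

Write $F_k=F_k'+F_k''$ and $w_k=w_k'+w_k''$, where a single prime denotes the component in $L^2(\mathbb R)$. Taylor expansion at $m_k$ gives
\begin{equation}\label{taylor}
F_k'=\dot y(m_k)+O(\nu_k/m_k),\qquad w_k'=y(m_k)-c_k\dot y(m_k)+O(\nu_k/\sqrt{m_k}).
\end{equation}
Here $c_k=a\lambda_{k-1}-b\lambda_k/2\in[-1,1]$, with $\lambda_{-1}=0$. Since $\ip{\dot y(t)}{y(t)}=\frac\alpha2t^{\alpha-1}$, for large $t_*$ we have
\begin{equation}\label{diag}
\ip{F_k'}{w_k'}=\nu_k^2\Big(\frac\alpha{2\omega^2}-c_k+o(1)\Big)\ge0.
\end{equation}

\emph{Step 2: the smooth component is almost monotone.} We claim that, for large $t_*$,
\begin{equation}\label{smooth}
\ip{F_j'-F_k'}{w_j'-w_k'}\ge-26\omega^2\nu_k^2\qquad(0\le j<k\le N).
\end{equation}
Let $t=m_j$, $s=m_k$ and $u=2\omega(\sqrt t-\sqrt s)>0$.

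Suppose first that $u>s^{1/4}$. Then $t=O(u^4)$ and $\nu_k^2\ge\omega^2u^{-4}$. The vectors $F_i'$ and $w_i'$ are linear combinations, with bounded coefficients, of at most two values $y(\tau)$ with $|\tau-m_i|\le2$. Therefore
\[|\ip{F_j'}{w_k'}|+|\ip{F_k'}{w_j'}|=O\big(u^4\exp(-(u-1)^2/2)\big)=o(\nu_k^2).\]
Together with (\ref{diag}), this proves (\ref{smooth}) in this case.

Suppose next that $u\le s^{1/4}$, so that $t/s=1+o(1)$. Apply $\frac12(\partial_t+\partial_s)$ to
\[\|y(t)-y(s)\|^2=t^\alpha+s^\alpha-2(ts)^{\alpha/2}\kappa(u).\]
Since $(\partial_t+\partial_s)u=-u/(2\sqrt{ts})$, we obtain
\begin{align*}
\ip{\dot y(t)-\dot y(s)}{y(t)-y(s)}
&=\tfrac\alpha2(t^{\alpha-1}+s^{\alpha-1})-\tfrac\alpha2(ts)^{\alpha/2}\big(\tfrac1t+\tfrac1s\big)\kappa(u)\\
&\qquad+\tfrac12(ts)^{(\alpha-1)/2}u\dot\kappa(u)\\
&=\frac{\nu_k^2}{\omega^2}\Big(\alpha(1-\kappa(u))+\tfrac12u\dot\kappa(u)+o(1)\Big).
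\end{align*}
Also, $\ip{\dot y(t)}{\dot y(s)}=\nu_k^2(-\ddot\kappa(u)+o(1))$. By (\ref{taylor}),
\[\frac{\ip{F_j'-F_k'}{w_j'-w_k'}}{\nu_k^2}=\frac{\alpha(1-\kappa(u))+\frac12u\dot\kappa(u)}{\omega^2}-(c_j+c_k)(1+\ddot\kappa(u))+o(1).\]
Put $q=1-\kappa(u)\in[0,1)$. Then
\[q+\tfrac12u\dot\kappa(u)=q+(1-q)\log(1-q)\ge\tfrac12q^2,\qquad0\le1+\ddot\kappa(u)=q+u^2\kappa(u)\le3q.\]
As $\alpha=1-\omega^2$, the preceding ratio is at least
\[\frac{q^2}{2\omega^2}-7q+o(1)\ge-\frac{49}2\omega^2+o(1).\]
This completes the proof of (\ref{smooth}).

\emph{Step 3: the oscillation restores monotonicity.} We have $F_k''=(h_k-h_{k+1})/\lambda_k$, $w_0''=bh_0$ and $w_k''=h_k-ah_{k-1}$ for $k\ge1$. Thus $\ip{F_k''}{w_k''}=\sigma^2\nu_k^2/\lambda_k$. For $j<k$ and large $t_*$,
\[\ip{F_k''}{w_j''}=0,\qquad\ip{F_j''}{w_k''}\le a\sigma^2\nu_{j+1}^2/\lambda_j\le\sigma^2\nu_j^2/\lambda_j.\]
Since $\lambda_k\le1$, it follows that $\ip{F_j''-F_k''}{w_j''-w_k''}\ge\sigma^2\nu_k^2$. With (\ref{smooth}) and (\ref{diag}), we get
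\[\ip{F_j-F_k}{w_j-w_k}\ge\tfrac12\sigma^2\nu_k^2\quad(j<k),\qquad\ip{F_k}{w_k}\ge\sigma^2\nu_k^2.\]
For large $t_*$, we also have $\nu_k/2\le\|F_k\|\le2\nu_k$. Hence the pairs $(w_k,F_k)$, $0\le k\le N$, together with $(0,0)$, satisfy the hypothesis of Proposition \ref{prop:kir} with $L=32/\sigma^2$. Let $\HH$ be the span of the data, and let $A$ be the resulting operator.

\emph{Step 4: the tests and the residual.} For $1\le k\le N$, (\ref{id}) and (\ref{taylor}) give
\[\|w_k-w_{k-1}\|\ge\|w_k'-w_{k-1}'\|=(\lambda_{k-1}-a\lambda_{k-2}+o(1))\nu_k\ge b\lambda_0\nu_k/2.\]
On the other hand, for large $t_*$,
\[\lambda_{k-1}\|F_k-F_{k-1}\|\le o(\nu_k)+\|h_{k-1}\|+2\|h_k\|+\|h_{k+1}\|\le5\sigma\nu_k/\sqrt b=\eta b\lambda_0\nu_k/2.\]
Thus $\lambda_{k-1}L_k\le\eta$.

Now fix $t_*$ large enough for all these estimates; the choice does not depend on $N$. Then $R_N\ge\nu(t_*+1)/2$, whereas $D=O(N^{\alpha/2})$. Since
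\[\frac\alpha2=\frac12-\frac{b^3\lambda_0^2}{10400}\,\eta^2,\]
the theorem follows.
\end{proof}

Fix a rule and its parameters. Its \emph{last-iterate exponent} $p_*$ is the supremum of all $p$ with the following property: for each $L$, there is $C$ such that $R_n\le CDn^{-p}$ for all $n\ge2$, all starting points, and all problems satisfying A.1--A.3 with $L$-Lipschitz $A$, in every dimension.

\begin{corollary}\label{cor}
For Rule M with summable $(\gamma_k)$, we have $p_*>0$ and
\[\tfrac12-\tfrac92\eta_0^2\le p_*\le\tfrac12-c\eta_0^2,\]
where $c>0$ depends only on $\prod_k(1+\gamma_k)$. For Rule A, we have $0<p_*<\frac12$.
\end{corollary}
\begin{proof}
The lower bounds on $p_*$ follow from Theorems \ref{thm:M} and \ref{thm:ns}(ii). For Rule M, apply Theorem \ref{thm:lb} with $\eta=\eta_0$ and $\lambda_k=\lambda_0\prod_{i<k}(1+\gamma_i)$. No reset occurs up to iteration $N$, so the rule generates these step sizes. For Rule A, take $\eta=\frac14$ and $\lambda_k=\min\{(a+a^2)^k\lambda_0,\lambda_{\max}\}$. Inductively, $\theta_{k-1}\ge1$, so the middle term of the rule is at least $4\lambda_{k-1}$ and is never selected.
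\end{proof}

\subsection{Geometric Growth}
For constant $\gamma_k=\gamma>0$, the bound in Theorem \ref{thm:ns}(i) does not tend to zero. This is unavoidable. Take $\HH=\mathbb R$, $A(w)=\epsilon+L\min\{w,0\}$ and $w_0=\bar w_0=w_1=1$, and use Rule M. As long as $w_k\ge0$, no reset occurs and
\[1-w_{k+1}=\epsilon\Big(\lambda_k+b\sum_{i=1}^{k-1}\lambda_i\Big)\ge(1+\gamma)(1-w_k).\]
Given $N\ge3$, choose $\epsilon>0$ so that $w_{N-1}=0$. Then $w_N\le-\gamma$, so $R_N\ge L\gamma-\epsilon$, while $D\le1+\epsilon/L$. Since $\epsilon\to0$ as $N\to\infty$, geometric growth admits no uniform last-iterate rate, even when every individual run converges.

\section{Conclusion}
We proved last-iterate rates for golden ratio algorithms on monotone mixed variational inequalities, without strong monotonicity or error bounds. Fixed step sizes give the exponent $1/2$. Both adaptive rules studied here give positive exponents that are strictly smaller, and for the rule of Kumar and Vetrivel the loss is of order $\eta_0^2$.

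The constants in our upper and lower bounds on this loss are far apart, and the exact exponents remain unknown. We have also not settled whether summability can be dropped for all $\eta_0<\phi/2$, or which nonquadratic Bregman kernels admit last-iterate rates.

\end{document}
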